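# Efficient and Sharply Minimax Algorithms for Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of stochastic bandits with $K$ arms, horizon $T$ and rewards in $[0,1]$. Its order $\sqrt{KT}$ is classical, but known efficient algorithms are guaranteed to be optimal only up to a constant factor. We prove that the minimax regret is $(c_*+o(1))\sqrt{KT}$ as $K$ and $T/K$ grow, for a universal constant $0.451\le c_*\le0.55$. We also show that this constant can be approached efficiently. For every $\varepsilon>0$ and all large $K$ and $T/K$, our algorithm has worst-case regret at most $1+\varepsilon$ times the minimax regret and uses $O_\varepsilon(\ln K)$ amortized time per round. It samples a miniature bandit of constant size from an empirical prior, plays the miniature optimally, and lets that play steer a search through the real arms.

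## 1 Introduction

In a stochastic bandit, a learner repeatedly selects one of $K$ arms and sees a reward from that arm's unknown distribution. Pulls spent on learning about doubtful arms are unavailable for the arm that looks best. Regret measures the cost of this conflict over $T$ rounds.

In advertising and recommendation, $K$ is large. Two quantities then matter: the actual size of the regret, including its leading constant, and the computation needed per round. Hu, Huang, Zhang, Lécuyer and Hegde (2024) raised both issues for Thompson Sampling. They reduced an impractical constant in its analysis and designed variants that draw fewer posterior samples. They also conjectured that such savings are paid for in worst-case regret and in the anytime property.

Behind the worst-case part of this conjecture lies an older question, posed for two arms by Robbins (1952): what is the smallest achievable worst-case regret, and which rule achieves it? Optimistic and randomized exploration both reach the correct order. An optimal rule, however, solves a game whose state space is exponential in $K$. To our knowledge, it was not known whether an efficient algorithm can approach the value of this game, or even whether the value divided by $\sqrt{KT}$ converges. We answer both questions.

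**Overview of Contribution 1.** We locate the minimax regret between $0.451\sqrt{KT}$ and $0.55\sqrt{KT}$, up to lower-order terms (Theorems 2 and 3). The standard lower and upper constants are $1/20$ and $\sqrt2$. Our upper bound is attained by a simple index rule.

**Overview of Contribution 2.** Our main result is that the leading constant exists, and that a nearly linear-time algorithm attains it to any prescribed accuracy (Theorem 5). Thus, with many arms, there is no trade-off between worst-case regret and the growth rate of computation, even in the leading constant. Both statements follow from a transfer theorem (Theorem 4). It converts a policy for one large problem size into a policy for any other large size, with almost the same normalized worst-case regret.

## 2 Learning Problem

Arm $i\in\{1,\dots,K\}$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. For the analysis, arm $1$ is optimal, possibly not uniquely, and $\Delta_i=\mu_1-\mu_i$. A policy knows $K$ and $T$, may randomize, and pulls arm $i_t$ in round $t$. Its regret and the minimax regret are

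$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_{i_t},\qquad \mathcal R^*(K,T)=\inf_{\text{policies}}\ \sup_{\text{instances}}\mathcal R(T).
$$

As in Agrawal and Goyal (2017), our algorithms replace each reward $X$ by a Bernoulli$(X)$ trial. This preserves the means, so we assume Bernoulli rewards throughout. Running times count arithmetic operations and draws of uniform or Gaussian variables.

## 3 Related Work

We divide earlier work by the precision of its guarantees.

**Optimality up to constants.** Auer et al. (2002) proved the lower bound $\sqrt{KT}/20$ for $T\ge K$. The order $\sqrt{KT}$ is attained by deterministic rules (Audibert and Bubeck, 2009; Lattimore, 2018) and by modifications of Thompson Sampling (Jin et al., 2021, 2023). Thompson Sampling with Gaussian priors has worst-case regret $\Theta(\sqrt{KT\ln K})$ (Agrawal and Goyal, 2017). The sample-saving variants of Hu et al. (2024) guarantee $O(\sqrt{KT\ln^{1+\alpha}T})$ for $\alpha\in[0,1]$.

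Lattimore and Szepesvári (2019) proved the bound $\sqrt{2KT}$, even for adversarial rewards, and Zimmert and Lattimore (2019) attained it efficiently up to $O(K)$. The inverse-count bonus used in Section 4.1 is not new; see in particular the quasi-optimism analysis of Lee and Oh (2025).

**Sharp constants.** The two-armed minimax problem was studied by Vogel (1960), Bather (1983) and Kolnogorov (2011). Kobzar and Kohn (2022) solve its symmetric version and point to better $K$-armed lower bounds as a goal. For fixed $K$, Adusumilli (2025) describes optimal risk through a partial differential equation whose dimension grows with $K$. With many arms, Hassidim et al. (2020) study sharp constants for identifying a nearly best arm. The instances behind our lower bound are the standard ones, and also appear in optimal scanning (Zigangirov, 1966).

Our construction borrows the empirical prior from Robbins (1956) and random subsampling of arms from many-armed bandits (Berry et al., 1997). It also resembles fluid approximations of large Bayesian problems (Whittle, 1988). A fluid approximation alone is insufficient here. A single exceptional arm is invisible in the empirical distribution of the means, yet changes the regret at leading order.

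## 4 Algorithms

Let $n_i$ and $\hat\mu_i$ be the current pull count and empirical mean of arm $i$. Put $n=T/K$ and $u=1/(2\sqrt n)$. Unless stated otherwise, $o(1)$ refers to $\min\{K,n\}\to\infty$ and is uniform over instances.

We often rescale relative to a *reference level* $m\in[0,1]$:

- arm $i$ has *parameter* $\theta_i=(\mu_i-m)/u$;
- a pull takes *time* $1/n$, so the horizon is time $K$;
- a reward $X$ earns *score* $(X-m)/(un)$.

The score of arm $i$ grows at mean rate $\theta_i$. In the unit $uT=\sqrt{KT}/2$, spending time $t$ on arm $i$ causes regret $(\theta_1-\theta_i)t/K$.

### 4.1 An index rule and a lower bound

**Algorithm 1 (Index).** Given $L>0$, pull each arm once. Afterwards, pull an arm maximizing $\hat\mu_i+L/n_i$.

Only one index changes per round, so a heap gives $O(\ln K)$ time per round. We will use the following elementary guarantee repeatedly.

**Lemma 1.** *Run Index on $k$ arms for $t\ge k$ rounds. There is a random variable $Y\ge0$ with $\mathbb P(Y>y)\le e^{-8Ly}$ such that*

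$$
t\mu_1-(\text{total reward})\le tY+k(L+1).
$$

*With the default choice $L=\sqrt{t/(8k)}$, the regret is at most $\sqrt{kt/2}+k$.*

A smaller bonus and a finer analysis bring this rule close to the lower bound.

**Theorem 2.** *With $L=\sqrt n/4$, Index has worst-case regret at most $(0.55+o(1))\sqrt{KT}$.*

**Theorem 3.** *For $K\ge2$, $\Delta\in(0,1/2)$ and $\kappa=-\frac12\ln(1-4\Delta^2)$,*

$$
\mathcal R^*(K,T)\ge\Delta\,\frac{K-1}{K}\,K^{-1/(K-1)}\sum_{t=0}^{T-1}e^{-t\kappa/(K-1)}.
$$

*In particular, $\mathcal R^*(K,T)\ge(0.451-o(1))\sqrt{KT}$.*

### 4.2 Sampled Miniature Search

Our main algorithm, SMS-$\varepsilon$, takes as input a policy $\pi$ for $K_0$ Bernoulli arms and horizon $T_0$. It runs $\pi$ on a simulated bandit, the *miniature*, whose arms we call *slots*. The miniature is rescaled using $n_0=T_0/K_0$, $u_0=1/(2\sqrt{n_0})$ and reference level $1/2$. A slot with parameter $\theta$ therefore has mean $1/2+u_0\theta$.

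**Constants.** For $\varepsilon\in(0,1/10)$, set

$$
D=\varepsilon^{-3},\quad p=\varepsilon^4,\quad A=\varepsilon^{-5},\quad \eta=\varepsilon^{16},\quad M=\Big\lceil\frac{\ln(1/p)}{\eta}\Big\rceil,\quad \lambda=\frac{\ln(1/p)}{2\varepsilon},
$$

$$
W=4A+\frac{\ln(M/p)}{\varepsilon},\quad b=\frac\varepsilon W,\quad J=\Big\lceil\frac{(\lambda+1)(1+4A/\varepsilon)}{\varepsilon b}\Big\rceil,\quad \rho=\frac pM,\quad \delta=\frac{\rho}{3WJ}.
$$

The *cells* are the intervals $[j\delta,(j+1)\delta)$ for integers $-Q\le j<Q$. Choose $Q$ so that, for all $|\theta|\le W$, a $\mathcal N(\theta b,b)$ variable misses every cell with probability at most $p/(MJ)$. All these constants depend only on $\varepsilon$.

**Signatures.** A *block* consists of $\lceil bn\rceil$ pulls of a real arm or $\lceil bn_0\rceil$ pulls of a slot. Its *label* is the cell containing its score, or $\perp$ if there is none. For a real block, we add independent $\mathcal N(0,b(1-2m)^2)$ noise before taking the label. This noise is used only for labels. A *signature* is a sequence of $J$ cells. A slot has signature $h$ if its first $J$ labels form $h$.

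To *screen* a real arm is to pull it for one block and append the label to its record. An arm is *retired* from screening, even in mid-block, once its total screening score falls below $-Wt/2-\varepsilon$, where $t$ is its total screening time.

**Tests.** $\mathrm{Test}(i,c,\ell)$ makes up to $\lceil n\sqrt K\rceil$ fresh pulls of arm $i$. It rejects as soon as their total score falls below $ct-\ell$, where $t$ is the elapsed time. If it never rejects, it returns the estimate score/time. All estimates, and the value $z$ below, are clipped to $[-W,W]$.

**Algorithm 2 (SMS-$\varepsilon$).** Execute the following stages, stopping at round $T$. Index uses its default $L$.

1. **Locate.** Run Index on all arms for $\lceil\varepsilon^2T\rceil$ rounds. Let $m$ be the average reward, and let $a_0$ be the arm pulled in a uniformly chosen one of these rounds.

2. **Find a fallback.** Form a pilot set from $a_0$ and $\lceil\eta K\rceil$ independent uniform draws of arms. Run Index on it for $\lceil\varepsilon T/A\rceil$ rounds, and let $a_1$ be the arm pulled in a uniformly chosen one of them. Estimate $\theta_{a_1}$ from $\lceil n\sqrt K\rceil$ fresh pulls. Let $z$ be this estimate plus $3\varepsilon$.

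3. **Estimate a prior.** Apply $\mathrm{Test}(i,-W,\sqrt K)$ to $\lceil K^{1/4}\rceil$ independent uniform draws of arms. Record $-W$ for a rejection, and otherwise record the estimate clipped to $[-W,z]$. Let $F$ be the empirical distribution of these values.

4. **Search.** Give slot $K_0$ parameter $z$. Draw the parameters of the other slots independently from $F$, and generate their first $J$ blocks. Let $N_h$ count those with signature $h$. Give each real arm an independent uniform mark $U_i\in(0,1]$.

   Run $\pi$ on the miniature. Whenever a slot $k<K_0$ becomes the $r$-th such slot with signature $h$ to finish $J$ blocks, pause $\pi$ and do the following.
   - Screen every arm with $U_i\le r/N_h$ for as long as it is unretired and its record is a proper prefix of $h$.
   - Apply $\mathrm{Test}(i,z,\lambda)$ to every unretired arm with record $h$ and $\lceil U_iN_h\rceil=r$.
   - If any of these tests returns an estimate, use the largest as the parameter for all later rewards of slot $k$.

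5. **Commit.** Let $B$ be the largest of $z$ and the estimates returned in Stage 4. Pull the corresponding arm, which is $a_1$ if $B=z$, in all remaining rounds.

**Guard.** If the total real score collected after Stage 1 falls below $-DK$, abandon these stages and run a fresh copy of Index tuned for $T$ rounds.

**Theorem 4 (transfer).** *There is an absolute constant $C$ with the following property. For each $\varepsilon\in(0,1/10)$ there is $\Lambda$ such that, if $\min\{K,n,K_0,n_0\}\ge\Lambda$ and $\pi$ has worst-case regret at most $v\sqrt{K_0T_0}$ with $v\le1$, then SMS-$\varepsilon$ satisfies*

$$
\mathcal R(T)\le(v+C\varepsilon)\sqrt{KT}
$$

*on every instance.*

**Discussion of Theorem 4.** The miniature is sampled from the typical arms, so it initially misses the few exceptional ones. Stage 4 inserts them as they are found.

Let $P_\theta(h)$ be the probability of signature $h$ under parameter $\theta$, and let $P(h)$ be its average over $F$. An exceptional arm with parameter $\theta$ is matched to a given slot with signature $h$ with probability about

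$$
\frac{P_\theta(h)}{N_h}\approx\frac1{K_0}\,\frac{P_\theta(h)}{P(h)}.
$$

This is approximately the posterior probability that the slot had parameter $\theta$ from the start, given that one slot did. Hence $\pi$ can hardly distinguish the simulation from a genuine bandit containing the exceptional arms, and its guarantee applies.

The theorem assumes no structure of $\pi$ and no relation between the two problem sizes. Applying it in both directions gives our main result.

**Theorem 5.**

*(a) There is a constant $c_*\in[0.451,0.55]$ such that*

$$
\mathcal R^*(K,T)=(c_*+o(1))\sqrt{KT}\qquad\text{as }\min\{K,T/K\}\to\infty.
$$

*(b) For every $\varepsilon>0$ there are $\Lambda$ and an algorithm whose worst-case regret is at most $(1+\varepsilon)\mathcal R^*(K,T)$ whenever $\min\{K,T/K\}\ge\Lambda$. Its total running time is $O(T\ln K)+O_\varepsilon(K)$.*

**Comparison with posterior sampling algorithms.** Thompson Sampling draws $KT$ mean reward models, and the efficient implementation of TS-MA-$\alpha$ in Hu et al. (2024) draws $T$. The algorithm in Theorem 5(b) draws $K_0-1=O_\varepsilon(1)$ such models. It also uses elementary randomness for rounding, subsampling, marks and labels. It is not a Thompson Sampling algorithm, since it plans against the sampled models instead of acting greedily on them.

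## 5 Discussion and future work

With many arms, the optimal leading constant exists and can be approached at essentially the asymptotic computational cost of an index rule.

Three limitations remain. First, we have no closed form for $c_*$. Second, the dependence of SMS-$\varepsilon$ on $\varepsilon$ is far too large for practical use, and we report no experiments. Index is the practical alternative, and is asymptotically within $22\%$ of optimal. Third, both algorithms know $T$. The optimal constant for anytime algorithms is a natural next question.

# Supplementary Material

Appendix A collects two standard facts. Appendices B to F prove Lemma 1 and Theorems 2 to 5, in that order.

## A Useful Facts

Let $S(t)$, for $t\in\{1/n,2/n,\dots\}$, be the accumulated score of an arm with parameter $\theta$.

**Fact 1.** *For $\ell,d>0$ and either sign,*

$$
\mathbb P\big(\exists t:\ \pm(S(t)-\theta t)\ge\ell+dt\big)\le e^{-2\ell d}.
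$$

*In particular, $\mathbb P(|S(t)/t-\theta|\ge a)\le2e^{-a^2t/2}$ for fixed $t$.*

*Proof.* Each increment has range $2/\sqrt n$. By Hoeffding's lemma, $\exp(\pm2d(S(t)-\theta t)-2d^2t)$ is a supermartingale. Apply Ville's inequality. For the last claim, take $\ell=at/2$ and $d=a/2$. ∎

**Fact 2.** *Let $\theta<c$, $|c|\le2\sqrt n$ and $\ell>0$. Let $\tau$ be the first time at which $S(t)<ct-\ell$, and put $\ell'=\ell+4/\sqrt n$. Then*

$$
\ell\le(c-\theta)\,\mathbb E\tau\le\ell',\qquad (c-\theta)^2\,\mathbb E\tau^2\le2\ell'^2+2\,\mathbb E\tau.
$$

*Proof.* Up to time $\tau$ we have $ct-S(t)\le\ell'$, so optional stopping gives $\mathbb E\tau<\infty$. Now write

$$
(c-\theta)\tau=(c\tau-S(\tau))+(S(\tau)-\theta\tau).
$$

The first term lies in $[\ell,\ell']$. By Wald's identities, the second has mean zero and second moment at most $\mathbb E\tau$. ∎

## B Proofs for Lemma 1

Let $G_{i,s}$ be the sum of the first $s$ rewards of arm $i$, and set

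$$
Y=\sup_{s\ge1}\big(\mu_1-(G_{1,s}+L)/s\big)_+.
$$

Fact 1 with $n=1$ gives $\mathbb P(Y>y)\le e^{-8Ly}$.

After initialization, every selected index is at least $\mu_1-Y$. If arm $i$ is pulled $s$ times in total, its last selection gives $G_{i,s-1}+L\ge(s-1)(\mu_1-Y)$. This also holds when $s=1$. Hence $s\mu_1-G_{i,s}\le sY+L+1$. Sum over the arms and use $\mathbb EY\le1/(8L)$. ∎

## C Proofs for Theorem 2

Use the reference level $m=\mu_1$. Put $d_i=\Delta_i/u$ and order the arms so that $0=d_1\le\dots\le d_K$. After time $t$ on arm $i$, its index is $\mu_1-uI_i(t)$, where

$$
I_i(t)=-\frac{S_i(t)+1/2}{t}.
$$

Let $Y_i=\sup_tI_i(t)$, and let $\tau_i(y)$ be the first time at which $I_i(t)>y$. The strong law gives $Y_i\ge d_i$, and Fact 1 gives $\mathbb P(Y_i>d_i+y)\le e^{-y}$.

Let $t_i$ be the total time spent on arm $i$, and put $\sigma=K^{-1}\sum_{i\ne1}t_i\le1$. Let $Z$ be the positive part of the largest value of $I_i$ at which an arm is selected after initialization. Since the algorithm selects the smallest $I_i$, we have $Z\le\min_iY_i$ and $t_i\le\tau_i(Y_1)$.

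The last selection of arm $i$ gives $-S_i(t_i)\le Zt_i+1/2+2/\sqrt n$. Summing over $i\neq1$ and applying Wald's identity,

$$
\frac{\mathcal R(T)}{uT}\le\frac12+\mathbb E[Z\sigma]+o(1).\tag{1}
$$

**A deterministic level.** Fix $\gamma\in(0,1/2)$ and put $q=\lceil\sqrt K\rceil$. For $y<d_q$, define

$$
H(y)=\frac1K\sum_{i>q}\frac1{2(d_i-y)},\qquad w=\sup\{y\le d_q-\gamma:H(y)\le1\}.
$$

Then $w\ge-1/2$. Cauchy–Schwarz gives $H'\ge2H^2$, so $(1/H)'\le-2$. Consequently,

$$
H(y)\le\frac1{1+2(w-y)}\qquad(y\le w).\tag{2}
$$

**Two likely events.** First, $Z\le(w+2\gamma)_+$ with probability $1-o(1)$. There are two cases.

- If $w=d_q-\gamma$, each of the arms $2,\dots,q$ independently satisfies $Y_i\le w+2\gamma$ with probability at least $1-e^{-\gamma}$. One such arm suffices.
- Otherwise $H(w)=1$. At $y=w+\gamma/2$ we have $H(y)\ge1+\gamma$, and $d_i-y\ge\gamma/2$ for $i>q$. By Fact 2, the sum of independent variables $\sum_{i>q}\tau_i(y)$ has mean at least $(1+\gamma)K$ and variance $O_\gamma(K)$. It therefore exceeds $K$ with probability $1-o(1)$. In that case no value above $y$ is ever selected, because this would require every arm to have reached $\tau_i(y)$.

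Second, Fact 1 and a union bound show that, with probability $1-o(1)$,

$$
|I_i(t)-d_i|\le\gamma/2\qquad\text{for all }2\le i\le q\text{ and }t\ge K^{1/4}.
$$

Since $Z\sigma\le Y_1$ and $Y_1$ has an exponential tail, failure of these events contributes $o(1)$ to (1).

**Bounding $Z\sigma$.** Let $V=(\min\{w,Y_2,\dots,Y_q\}-\gamma)_+$. The variables $V$ and $Y_1$ and the reward streams of the arms $i>q$ are mutually independent. On the two events above, $Z\sigma\le V+3\gamma$.

Suppose in addition that $Y_1<V$. For each $2\le i\le q$, some time $t$ has $I_i(t)>Y_1+\gamma$. Either $t<K^{1/4}$, or $d_i>Y_1+\gamma/2$. In both cases $\tau_i(Y_1)\le K^{1/4}+1$. Hence

$$
Z\sigma\le Y_1\Big(o(1)+\frac1K\sum_{i>q}\tau_i(Y_1)\Big).
$$

Condition on $(V,Y_1)$ and apply Fact 2 and (2). This gives

$$
\mathbb E[Z\sigma]\le\mathbb E\,\frac{\min\{Y_1,V\}}{1+2(V-Y_1)_+}+3\gamma+o(1).
$$

The fraction is nondecreasing in $Y_1$, so we may replace $Y_1$ by a standard exponential variable. Given $V=v$, its expectation is then $e^{-v}f(v)$, where

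$$
f(v)=v+\int_0^v\frac{(v-x)e^x}{1+2x}\,dx.
$$

**The numerical bound.** On $[0,1]$ we have $f''(v)=e^v/(1+2v)\le1$. There, $e^{-v}f(v)\le e^{-v}(v+v^2/2)\le1.5/e<0.6$.

For $v\ge1$, put $g(v)=0.6e^v-f(v)$. Then $g(1)\ge0.13$, $g'(1)\ge-0.37$ and $g''(v)\ge4e/15>0.72$. Thus $g(v)\ge0.13-0.37^2/1.44>0$.

Letting $\gamma\downarrow0$ in (1) gives $\mathcal R(T)\le(1.1+o(1))uT$, as required. ∎

## D Proofs for Theorem 3

Under $\mathbb P_0$ all arms are Bernoulli$(1/2)$. Under $\mathbb P_j$, the mean of arm $j$ is raised to $1/2+\Delta$. Fix a policy and a round $t+1$, and let $\ell_j$ be the likelihood ratio $d\mathbb P_j/d\mathbb P_0$ of the first $t$ rounds. Then

$$
\mathbb E_0\sum_j\ln\ell_j=-t\kappa,\qquad \mathbb E_0\ln\ell_{i_{t+1}}\le\ln\mathbb E_0\sum_j\ell_j=\ln K.
$$

By the arithmetic–geometric mean inequality and Jensen's inequality,

$$
\sum_j\mathbb P_j(i_{t+1}\ne j)=\mathbb E_0\sum_{j\ne i_{t+1}}\ell_j\ge(K-1)\exp\Big(-\frac{t\kappa+\ln K}{K-1}\Big).
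$$

Multiplying by $\Delta/K$ and summing over $t$ bounds the average regret over the $K$ instances. This proves the first claim.

For $\Delta=\sqrt{x/(2n)}$, the bound divided by $\sqrt{KT}$ tends to $(1-e^{-x})/\sqrt{2x}$. At $x=5/4$ this exceeds $0.451$. ∎

## E Proofs for Theorem 4

Fix $\varepsilon$. In this appendix, $O(\cdot)$ hides absolute constants. The term $o(1)$ tends to zero as $\min\{K,n,K_0,n_0\}\to\infty$, uniformly over the instance, the policy $\pi$ and the retained outcomes on which we condition. We measure regret in the unit $uT$, so the target is $2v+O(\varepsilon)+o(1)$.

### E.1 Stage 1 and the guard

By Lemma 1, Stage 1 costs $O(\varepsilon)+o(1)$. For large $n$,

$$
\mathbb E(\theta_1)_+^2=O(\varepsilon^{-2}),\qquad \mathbb E[\theta_1-\theta_{a_0}]=O(\varepsilon^{-1}),\qquad \mathbb E(\theta_1)_-=o(1).\tag{3}
$$

The first two bounds follow from Lemma 1. For the third, $m-\mu_1$ is at most the average reward noise in Stage 1, whose expected absolute value is at most $u/(\varepsilon\sqrt K)$.

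Define the *plan* to be the run of Stages 2–5 without the guard, continued past round $T$ if needed so that Stage 4 finishes. Let $R_{\rm plan}$ be the normalized sum of the gaps of its pulls up to round $T$. Let $R'$ be the same sum, stopped when the guard fires.

Let $\xi$ be the largest absolute partial sum of the reward noise between Stage 1 and round $T$, divided by $uT$. Doob's inequality gives $\mathbb E\xi\le2/\sqrt K$. At every moment, the normalized sum of gaps is within $\xi$ of $(\theta_1\cdot\text{time}-\text{score})/K$. Hence

$$
R'\le\min\{R_{\rm plan},\,(\theta_1)_++D+1+\xi\}\le\min\{R_{\rm plan},3D\}+(\theta_1-D)_++\xi.
$$

If the guard fires, then also $R'\ge D-(\theta_1)_--\xi$. By (3), $\mathbb E(\theta_1-D)_+=O(\varepsilon)$.

It therefore suffices to prove

$$
\mathbb E\min\{R_{\rm plan},3D\}\le2v+O(\varepsilon)+o(1).\tag{4}
$$

Indeed, $\mathbb ER'$ then satisfies the same bound. By Markov's inequality the guard fires with probability $O(1/D)$, and the restart costs $O(1)$ in conditional expectation.

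Since $Dp=\varepsilon$, we may discard events of probability $O(p)+o(1)$ when proving (4).

### E.2 Stages 2 and 3

By (3) and Markov's inequality, we may assume $-1\le\theta_1\le A$ and $\theta_1-\theta_{a_0}\le A$.

Let $\theta^{\rm P}\ge\theta_{a_0}$ be the best parameter in the pilot set. Lemma 1 gives

$$
\mathbb E[\theta^{\rm P}-\theta_{a_1}]=O\big(\sqrt{\eta A/\varepsilon}\big)+o(1)=O(\varepsilon^5)+o(1).
$$

Thus the pilot run costs $O(\varepsilon)+o(1)$, and we may assume $\theta_{a_1}\ge\theta^{\rm P}-\varepsilon$. Estimating $\theta_{a_1}$ then costs $o(1)$, and by Fact 1 we may assume that the error is at most $\varepsilon$. It follows that $z-\varepsilon\ge\theta^{\rm P}$.

The pilot set misses all of the $M$ best arms with probability at most $e^{-\eta M}\le p$. Call arm $i$ *top* if $\theta_i>z-\varepsilon$, and *ordinary* otherwise. After discarding these events,

$$
\text{there are at most }M\text{ top arms},\qquad \theta_{a_1}\ge z-4\varepsilon.\tag{5}
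$$

Moreover, $z$ and all top parameters lie in $[-A-1,A+1]$.

Each test in Stage 3 lasts for time at most $\sqrt K+1$ and ends with score at least $-O(W\sqrt K)$. By Wald's identity, its expected regret is $O(W/\sqrt K)$. So Stage 3 costs $o(1)$.

By Fact 1, such a test rejects an arm with $\theta_i\ge-W$ with probability $o(1)$. Each recorded value therefore differs by $o(1)$ in probability from $\theta_i$ clipped to $[-W,z]$. The tested arms are uniform draws and their number tends to infinity. We may thus assume that

$$
F\text{ is within Wasserstein-1 distance }o(1)\text{ of the empirical law of all }K\text{ clipped parameters}.\tag{6}
$$

From now on, condition on an outcome of Stages 1–3 with these properties.

### E.3 Signatures

Let $P_\theta$ be the reward law of a slot with parameter $\theta$, and let $P=\int P_\theta\,dF(\theta)$. For a sequence $g$ of at most $J$ cells, write $P_\theta(g)$ for the probability that the first $|g|$ labels form $g$. Let $\Gamma_\theta(g)$ be the corresponding probability for independent $\mathcal N(\theta b,b)$ scores.

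There are finitely many such $g$. On $[-W,W]$, each $\Gamma_\theta(g)$ is Lipschitz in $\theta$ and bounded away from zero, with constants depending only on $\varepsilon$.

**Lemma 6.** *Let $|\theta|\le W$.*

*(a) We have $P_\theta(g)=\Gamma_\theta(g)+o(1)$. The same holds for the labels of a real arm with parameter $\theta$, ignoring retirement.*

*(b) For large $n_0$, every reward sequence $\omega$ of $|g|$ blocks with labels $g$ satisfies*

$$
e^{-\rho}\le\frac{P_\theta(\omega\mid g)}{P(\omega\mid g)}\le e^\rho.
$$

*Proof.* A block score of a slot has mean $\theta b+o(1)$ and variance $b+o(1)$. A real block score has the same asymptotic mean and variance $4m(1-m)b+o(1)$. The added Gaussian noise raises this variance to $b+o(1)$. All score increments are $o(1)$, so the Lindeberg central limit theorem applies along any sequence of values of $(\theta,m)$. This proves (a) uniformly.

For (b), let $|\theta'|\le W$. The function $\ln(P_\theta(\omega)/P_{\theta'}(\omega))$ is affine in the total score of $\omega$, with slope

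$$
u_0n_0\big[\operatorname{logit}(\tfrac12+u_0\theta)-\operatorname{logit}(\tfrac12+u_0\theta')\big]=\theta-\theta'+o(1).
$$

The absolute value of this slope is at most $3W$. Two sequences with labels $g$ have total scores within $J\delta$. So the likelihood ratio varies over such sequences by a factor of at most $e^{3WJ\delta}=e^\rho$.

The ratio $P_\theta(g)/P_{\theta'}(g)$ is an average of these likelihood ratios. Therefore $P_\theta(\omega\mid g)/P_{\theta'}(\omega\mid g)\in[e^{-\rho},e^\rho]$. Finally, $P(\cdot\mid g)$ is a mixture of the laws $P_{\theta'}(\cdot\mid g)$. ∎

### E.4 The cost of the real search

Each real arm is tested at most once in Stage 4. Give it two independent pre-drawn streams: one for screening, including the label noise, and one for that test.

By Fact 1 and a union bound, with probability $1-o(1)$ every full test stream gives an estimate within $K^{-1/8}$ of its parameter. On this event, every tested ordinary arm is rejected. We may therefore analyze a modified plan in which tests of ordinary arms make the same pulls but always report rejection.

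Call a top arm a *needle* if its test stream would pass, and let $\hat\theta_i$ be the estimate it would return. If $\theta_1\ge z+\varepsilon$, then arm $1$ fails to be a needle with probability at most $e^{-2\lambda\varepsilon}=p$.

Condition on the test streams of the top arms, discarding this failure and any inaccurate estimate. Let $\bar\theta$ be the largest of $z$ and the estimates of all needles. Then

$$
-2A\le z\le B\le\bar\theta\le2A,\qquad \theta_1\le\bar\theta+\varepsilon.\tag{7}
$$

Let $r_h$ be the final number of slots $k<K_0$ with signature $h$ that finish $J$ blocks. For each sequence $g$ of fewer than $J$ cells, including the empty sequence, set

$$
x_g=\max_{h\text{ extending }g}\frac{r_h}{N_h},
$$

with $0/0=0$. Define

$$
\Phi=\bar\theta-B+b\sum_{|g|<J}x_g\int(B-\theta+\varepsilon)P_\theta(g)\,dF(\theta).
$$

Let $\mathcal G$ be generated by the randomness of the miniature and of $\pi$, together with the streams and marks of the top arms. It determines the run of the miniature, and hence $\Phi$. It is independent of the streams and marks of the ordinary arms.

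**Lemma 7.** *The part $R_{45}$ of $R_{\rm plan}$ due to Stages 4 and 5 satisfies*

$$
\mathbb E[R_{45}\mid\mathcal G]\le\Phi+O(\varepsilon)+o(1).
$$

*Proof.* By (7), $\theta_1-\theta_i\le(\bar\theta-B+\varepsilon)+(B-\theta_i)$. The total time up to round $T$ is at most $K$. The committed arm has $B-\theta_i\le4\varepsilon$, by (5) or by the accuracy of its test. Top arms use time $O_\varepsilon(\sqrt K)$ in Stage 4.

Let $\sigma_i$ and $\sigma_i'$ be the screening and test times of arm $i$ in the whole of Stage 4. Since $B-\theta_i>0$ for ordinary arms,

$$
R_{45}\le\bar\theta-B+5\varepsilon+o(1)+\frac1K\sum_{i\text{ ordinary}}(B-\theta_i)(\sigma_i+\sigma_i').\tag{8}
$$

*Tests.* By Fact 2, a test of an ordinary arm lasts at most $(\lambda+1)/(z-\theta_i)$ in expectation. Also, $(B-\theta_i)/(z-\theta_i)\le1+4A/\varepsilon$. A test occurs only if $\sigma_i\ge Jb$, and its stream is independent of whether it occurs. The choice of $J$ gives

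$$
(B-\theta_i)\,\mathbb E[\sigma_i'\mid\mathcal G]\le\varepsilon\,\mathbb E[\sigma_i\mid\mathcal G].
$$

It remains to bound $K^{-1}\sum_{i\text{ ordinary}}(B-\theta_i+\varepsilon)\,\mathbb E[\sigma_i\mid\mathcal G]$.

*Arms with $\theta_i<-W$.* Apply Fact 2 to the retirement rule. For large $n$,

$$
\mathbb E[\sigma_i\mid\mathcal G]\le\frac{2\varepsilon}{|\theta_i|-W/2}\le\frac{4\varepsilon}{|\theta_i|}.
$$

Since $B-\theta_i+\varepsilon\le2|\theta_i|$, these arms contribute at most $8\varepsilon$.

*The other ordinary arms.* Such an arm is screened after record $g$ only if its first labels form $g$ and $U_i\le x_g$. Lemma 6(a) gives

$$
\mathbb E[\sigma_i\mid\mathcal G]\le b\sum_{|g|<J}x_g\Gamma_{\theta_i}(g)+o(1).
$$

The function $(B-\theta+\varepsilon)\Gamma_\theta(g)$ is nonnegative and Lipschitz on $[-W,z]$. By (6), its sum over these arms, divided by $K$, is at most its integral under $F$ plus $o(1)$. Replacing $\Gamma_\theta$ by $P_\theta$ and substituting into (8) finishes the proof. ∎

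### E.5 The miniature is close to a genuine bandit

Number the needles $1,\dots,\nu$, where $\nu\le M$. Define the *planted bandit* as follows:

- slot $K_0$ has parameter $z$;
- the parameters $\hat\theta_1,\dots,\hat\theta_\nu$ occupy distinct uniformly chosen slots below $K_0$;
- the remaining slots, called *background* slots, have independent parameters drawn from $F$.

All rewards follow these parameters from the first pull. The largest parameter is $\bar\theta$.

For a run of $\pi$ on this bandit, define $N_h$, $r_h$ and $\Phi$ as before. Here $B$ is the largest of $z$ and the parameters of the planted slots that finish $J$ blocks.

**Lemma 8.** *The laws of $\Phi$ in the modified plan and in the planted bandit are within total variation distance $O(p)+o(1)$.*

*Proof.* By Fact 1, a needle is ever retired with probability at most $e^{-2\varepsilon(W/2-2A)}=p/M$. At a cost of $p$ in total variation, we may disable retirement for needles. Their label sequences are independent. By Lemma 6(a) and the accuracy of the estimates, needle $j$ has signature $h$ with probability

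$$
\widetilde P_j(h)=(1+o(1))P_{\hat\theta_j}(h).
$$

*The assignment is uniform.* Fix the needles' label sequences and all randomness of the miniature and of $\pi$. Later rewards of slots are generated from fixed uniform variables.

For each $h$, rank the slots with signature $h$ in the order in which they finish $J$ blocks. Put the unfinished ones last, in index order. If needle $j$ has signature $h$ and $N_h>0$, assign it to the slot of rank $\lceil U_jN_h\rceil$. Stage 4 returns that needle's estimate exactly when its assigned slot finishes.

The assignment of needles to slots determines the run, hence the rankings, hence the ranks. So the map from rank vectors to assignments is injective. Both sets have the same size, so it is bijective. The ranks are independent and uniform, and therefore each needle is assigned independently to a uniform slot with its signature.

*Comparison of densities.* Consider the configuration consisting of:

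- the assigned slots $k_1,\dots,k_\nu$;
- the first $J$ blocks $\omega_k$ of every slot $k<K_0$;
- the parameters of the unassigned slots.

Suppose that the $k_j$ are distinct and that each $\omega_{k_j}$ has a signature $h_j$. Given this configuration, the run has the same conditional law in both experiments. The density of the configuration in the modified plan, relative to the planted bandit, is

$$
\prod_{j=1}^{\nu}\frac{(K_0-j)\,\widetilde P_j(h_j)\,P(\omega_{k_j})}{N_{h_j}\,P_{\hat\theta_j}(\omega_{k_j})}
=\prod_{j=1}^{\nu}\frac{(K_0-j)P(h_j)}{N_{h_j}}\cdot\frac{\widetilde P_j(h_j)}{P_{\hat\theta_j}(h_j)}\cdot\frac{P(\omega_{k_j}\mid h_j)}{P_{\hat\theta_j}(\omega_{k_j}\mid h_j)}.
$$

In the planted bandit, the choice of $Q$ ensures that every planted slot has a signature with probability at least $1-p-o(1)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$
N_h=(1+o(1))K_0P(h)\qquad\text{for all }h.\tag{9}
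$$

On these events, Lemma 6(b) bounds the density ratio below by $(1-o(1))e^{-M\rho}=(1-o(1))e^{-p}$. The total variation distance is therefore $O(p)+o(1)$. ∎

### E.6 Charging the search to the regret of $\pi$

In the planted bandit, let $\vartheta_k$ be the parameter of slot $k$ and $t_k$ the time that $\pi$ spends on it. Put

$$
R_0=\frac1{K_0}\sum_k(\bar\theta-\vartheta_k)t_k.
$$

Given its parameters, the planted bandit is an ordinary Bernoulli instance. The assumption on $\pi$ gives $\mathbb ER_0\le2v$.

**Lemma 9.** *In the planted bandit, with probability $1-o(1)$,*

$$
\Phi\le e^{2\rho}(R_0+3\varepsilon)+o(1).
$$

*Proof.* Fix $g$ with $|g|<J$. Let $\mathcal S_g$ be the set of background slots whose first labels form $g$ and on which $\pi$ starts block $|g|+1$. Let $\varphi\ge0$ be a function of a slot's parameter and labels, bounded by a constant depending only on $\varepsilon$. Write $\varphi_k$ for its value on slot $k$, and $\mathbb E[\varphi\mid g]$ for its conditional mean for a slot drawn from $F$. We claim that, with probability $1-o(1)$,

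$$
e^{-\rho}|\mathcal S_g|\,\mathbb E[\varphi\mid g]-o(K_0)\le\sum_{k\in\mathcal S_g}\varphi_k\le e^{\rho}|\mathcal S_g|\,\mathbb E[\varphi\mid g]+o(K_0).\tag{10}
$$

To prove this, condition on the randomness of $\pi$, the planted positions and the first $|g|$ blocks of all background slots. Condition also on all data and parameters of every slot other than the background slots with prefix $g$. The parameters and later rewards of the latter slots remain independent across slots.

Reveal a slot's parameter and entire future when it joins $\mathcal S_g$. The next slot to join is determined by what has already been revealed. Thus the values $\varphi_k$, centered by their conditional means given their first $|g|$ blocks, form a martingale difference sequence. It has at most $K_0$ bounded terms, so its sum has variance $O_\varepsilon(K_0)$. By Bayes' rule and Lemma 6(b), each conditional mean is within a factor $e^{\pm\rho}$ of $\mathbb E[\varphi\mid g]$. Chebyshev's inequality proves (10).

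Apply (10) to the indicator of each signature $h$ extending $g$. Every background slot counted by $r_h$ lies in $\mathcal S_g$, so

$$
r_h\le M+e^\rho|\mathcal S_g|\frac{P(h)}{P(g)}+o(K_0).
$$

Together with (9), this gives

$$
x_gP(g)\le e^\rho\frac{|\mathcal S_g|}{K_0}+o(1).
$$

Next apply (10) to $\varphi=z-\theta$. Since $B-\theta+\varepsilon=(B-z+\varepsilon)+(z-\theta)$ and both terms are nonnegative,

$$
x_g\int(B-\theta+\varepsilon)P_\theta(g)\,dF(\theta)\le\frac{e^{2\rho}}{K_0}\sum_{k\in\mathcal S_g}(B-\vartheta_k+\varepsilon)+o(1).
$$

The number of pairs $(g,h)$ depends only on $\varepsilon$, so all these bounds hold simultaneously with probability $1-o(1)$.

A background slot $k$ belongs to at most $t_k/b+1$ of the sets $\mathcal S_g$. Also, $\sum_kt_k=K_0$ and $b(B-\vartheta_k+\varepsilon)\le2Wb=2\varepsilon$. Summing over $g$ yields

$$
\Phi\le e^{2\rho}\Big(\bar\theta-B+\frac1{K_0}\sum_{k\text{ background}}(B-\vartheta_k)t_k+3\varepsilon\Big)+o(1).\tag{11}
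$$

Finally,

$$
R_0=\bar\theta-B+\frac1{K_0}\sum_k(B-\vartheta_k)t_k.
$$

A term of this sum is negative only for a planted slot that did not finish $J$ blocks. There are at most $M$ such slots, each with $t_k=O_\varepsilon(1)$, so together they contribute $o(1)$. The expression in parentheses in (11) is therefore at most $R_0+3\varepsilon+o(1)$. ∎

### E.7 Conclusion

Lemma 9, $\mathbb ER_0\le2v$ and $\rho\le\varepsilon$ give

$$
\mathbb E\min\{\Phi,3D\}\le2v+O(\varepsilon)+o(1)
$$

in the planted bandit. By Lemma 8 and $Dp=\varepsilon$, the same bound holds in the modified plan. Lemma 7 and conditional Jensen's inequality then give this bound for $\mathbb E\min\{R_{45},3D\}$.

Adding the costs of Stages 2 and 3 and of the discarded events proves (4). Choose $\Lambda$ so that all the $o(1)$ terms sum to at most $\varepsilon$. Multiplying by $uT=\sqrt{KT}/2$ proves Theorem 4. ∎

## F Proofs for Theorem 5

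**Part (a).** Write $r(K,T)=\mathcal R^*(K,T)/\sqrt{KT}$. Choose a policy $\pi$ with normalized worst-case regret $v\le r(K_0,T_0)+\varepsilon$. By Lemma 1, $v\le1$ when $n_0$ is large. Theorem 4 gives

$$
r(K,T)\le r(K_0,T_0)+(C+1)\varepsilon
$$

whenever $K,n,K_0,n_0$ are all at least $\Lambda$. Exchanging the two problem sizes gives

$$
|r(K,T)-r(K_0,T_0)|\le(C+1)\varepsilon.\tag{12}
$$

Hence $r$ satisfies the Cauchy criterion as $\min\{K,T/K\}\to\infty$. Theorems 2 and 3 place its limit in $[0.451,0.55]$.

**Part (b).** Take $\Lambda$ to be an integer, and fix $K_0=\Lambda$ and $T_0=\Lambda^2$. This Bernoulli problem has finitely many deterministic policies, and every randomized policy is a mixture of them. The regret of each is Lipschitz in the mean vector, with a constant depending only on $K_0$ and $T_0$. A linear program over a fine finite grid of mean vectors therefore yields $\pi$ with $v\le r(K_0,T_0)+\varepsilon$. Its cost depends only on $\varepsilon$.

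By Theorem 4 and (12), SMS-$\varepsilon$ with this policy has regret at most

$$
\big(r(K,T)+2(C+1)\varepsilon\big)\sqrt{KT}.
$$

For large $\Lambda$, Theorem 3 gives $r(K,T)\ge0.4$. The bound is then $(1+O(\varepsilon))\mathcal R^*(K,T)$, and rescaling $\varepsilon$ gives the stated guarantee.

Each real pull takes $O(\ln K)$ operations. Simulating the miniature takes $O_\varepsilon(1)$ operations. It triggers at most $K_0$ searches, each scanning $K$ records of length at most $J$. The total running time is $O(T\ln K)+O_\varepsilon(K)$. ∎
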